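\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}

\title{\LARGE \bf A Short Proof of the Consistency of Partial Observability for PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kang's consistency theorem states that the unobservability index of a PDE, taken over a fixed finite dimensional space of initial values, is the limit of the indices of its ODE approximations. We give a short proof under the hypotheses used in the original argument: the PDE and the scheme are well posed, the output is continuous along convergent approximate trajectories, and, in the nonlinear case, the scheme converges whenever its initial values do. For linear systems the index is determined by a quotient of two seminorms, and the theorem follows from the triangle inequality and a finite net, together with an error bound. One more elementary lemma covers nonlinear systems. An example shows that output continuity has to be understood as it is used in the original proof. Imposing it only on the subspace named in the original wording is not enough.
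\end{abstract}

\section{Introduction}

The unobservability index measures how far apart two initial states can be when their outputs are close \cite{kang-xu,krener-ide}. For a PDE it has to be computed from a discretization. This calls for a justification, because even a convergent scheme can lose the observability of the equation that it approximates \cite{infante-zuazua}. Kang \cite{kang} restricted the initial states to a finite dimensional space and showed that the computed indices then converge, given a well posed scheme and suitable continuity assumptions. His Theorem~1 treats linear systems and his Theorem~2 nonlinear ones. Kang, Xu and Giraldo \cite{kxg} gave a version for locally well posed equations and schemes with a uniform rate of convergence. These two papers contain the proofs known to us, and they use the same method.

In this paper both theorems of \cite{kang} are proved by writing the exact and the discrete problems as minimizations over one fixed unit sphere, on which the cost functions converge uniformly. The two lemmas that we need are classical, and each is proved here in a few lines. No result of \cite{kang} or \cite{kxg} is used. We take the output continuity assumption in the form in which it is applied in \cite{kang}, namely along the approximate trajectories. Under a narrower, literal reading of its wording, the theorems are false.

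Section \ref{sec2} compares our argument with the earlier one, and Section \ref{sec3} recalls the definitions. The linear theorem is proved in Section \ref{sec4} and the nonlinear theorem in Section \ref{sec5}. Section \ref{sec6} contains the counterexample to the literal reading.

\section{Some issues in proving consistency}
\label{sec2}

The index is defined by minimizing an output error over a sphere of initial values. Each discretization has its own norm, so the constraint changes together with the cost. The proofs in \cite{kang,kxg} deal with this by two separate arguments. For the lower limit, they take nearly optimal discrete trajectories, bound their initial values, extract a subsequence, and verify that its limit solves the PDE and satisfies the constraint. (In \cite{kang} the bound on the coefficients of the initial values is asserted without proof.) For the upper limit, they discretize a nearly optimal exact trajectory and correct it to satisfy the discrete constraint. This is the usual pattern of an epi-convergence proof \cite[Chapter 7]{rockafellar-wets}.

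Once all the problems are posed on the same set $S$, the two arguments can be replaced by the inequality
\begin{equation}
\label{inf}
\Big|\inf_S f-\inf_S h\Big|\leq \sup_S|f-h|,
\end{equation}
valid for any $f,h:S\to[0,\infty)$. For a linear system, the cost and the constraint are both given by seminorms. Homogeneity moves the problem to a fixed sphere, and the triangle inequality turns pointwise convergence into uniform convergence. The proof needs no nearly optimal trajectory, no subsequence and no limit trajectory. For a nonlinear system one extraction of a subsequence remains. It involves only points of the fixed sphere, so there is no bound to establish and no constraint to verify in the limit.

\section{Problem formulation}
\label{sec3}

The setting is that of \cite{kang}, with the time interval written as $[0,T]$. Consider
\begin{equation}
\label{pde}
u_t=F(t,u,u_x,\cdots),\qquad \calB u=0,\qquad y(t)=\calH(u(t)).
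\end{equation}
The state $u(t)$ lies in a subspace $D$ of a real Banach space $X$, and $D_B$ is the subspace of $D$ on which the linear boundary condition holds. The map $\calH:X\to\Real^p$ need not be bounded. Outputs belong to a space of functions of $t$ with an arbitrary norm $\|\cdot\|_Y$. The problem is {\it well posed} if each initial value in $D_B$ generates exactly one solution, which depends continuously on that value.

An approximation scheme consists, for each $N\geq N_0$, of an ODE
\begin{equation}
\label{ode}
du^N/dt=F^N(t,u^N),\qquad u^N\in\Real^N,
\end{equation}
a norm $\|\cdot\|_N$ on $\Real^N$, and linear maps $P^N:D\to\Real^N$ and $\Phi^N:\Real^N\to X$. As in \cite{kang}, solutions of (\ref{ode}) are taken to exist on $[0,T]$. The scheme is {\it well posed} if
\begin{equation}
\label{states}
\sup_{0\leq t\leq T}\|\Phi^Nu^N(t)-u(t)\|_X\to0
\end{equation}
whenever $u$ and $u^N$ solve (\ref{pde}) and (\ref{ode}) with $u^N(0)=P^Nu(0)$, and if
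\begin{equation}
\label{norms}
\|P^Nv\|_N\to\|v\|_X\qquad\mbox{for each } v\in D.
\end{equation}
Neither limit is assumed to be uniform in the data. We speak of a {\it linear system} when $\calH$ is linear and the equations have the form
$$u_t+\calL u=g,\qquad du^N/dt+A^Nu^N=g^N$$
with linear operators $\calL$ and $A^N$.

Fix a subspace $W\subseteq D_B$ with basis $e_1,\dots,e_s$, $s\geq1$, called the space for estimation, and put $W^N=P^N(W)$. Fix also $\rho>0$, a nominal solution $u$ of (\ref{pde}) with $u_0=u(0)\in W$, and nominal solutions $u^N$ of (\ref{ode}) with $u^N(0)=P^Nu_0$.

\begin{definition}[\cite{kang}]
\label{def1}
The unobservability indices of the PDE and of its approximations are $\rho/\epsilon$ and $\rho/\epsilon^N$, where
\begin{align*}
\epsilon&=\inf\big\{\|\calH(\hat u)-\calH(u)\|_Y:\ \hat u(0)\in W,\ \|\hat u(0)-u(0)\|_X=\rho\big\},\\
\epsilon^N&=\inf\big\{\|\calH(\Phi^N\hat u^N)-\calH(\Phi^Nu^N)\|_Y:\\
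&\hspace{3.5cm}\hat u^N(0)\in W^N,\ \|\hat u^N(0)-u^N(0)\|_N=\rho\big\},
\end{align*}
and $\hat u$ and $\hat u^N$ range over solutions of (\ref{pde}) and (\ref{ode}).
\end{definition}

For $w\in W$, let $y[w]$ be the output of the PDE started at $w$. Let $y^N[w]=\calH(\Phi^Nv^N)$, where $v^N$ solves (\ref{ode}) with $v^N(0)=P^Nw$. Finally, set
$$S=\{v\in W:\ \|v\|_X=1\},\qquad p^N(v)=\|P^Nv\|_N.$$
The sphere $S$ is compact, and each $p^N$ is a seminorm on $W$.

\section{The consistency for linear systems}
\label{sec4}

We first state the assumption on the output.

\medskip
\noindent{\bf Output Continuity Assumption}: Let $v$ and $v^N$ solve (\ref{pde}) and (\ref{ode}), with $v(0)\in W$ and $v^N(0)\in W^N$. If $\Phi^Nv^N\to v$ in $X$ uniformly on $[0,T]$, then $\|\calH(\Phi^Nv^N)-\calH(v)\|_Y\to0$.

\medskip
In \cite{kang} this implication is postulated for all uniformly convergent sequences of $C^1$ paths in
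\begin{equation}
\label{WE}
W_E=\mbox{span}\Big(W\cup\bigcup_{N\geq N_0}\Phi^N(W^N)\Big),
\end{equation}
and is then applied to trajectories $\Phi^Nv^N\to v$. When these trajectories lie in $W_E$, as that application presupposes, the assumption of \cite{kang} implies ours. When they do not, continuity on $W_E$ is insufficient for consistency (Section \ref{sec6}). The revised assumption in \cite[Theorem 1]{kxg} covers all paths in the ranges of the maps $\Phi^N$, and it also implies ours.

\begin{theorem}[Kang]
\label{theorem1}
For a linear system, let the problem (\ref{pde}) and the scheme (\ref{ode}) be well posed, and let the Output Continuity Assumption above hold. Then $\epsilon^N\to\epsilon$.
\end{theorem}

The proof rests on one lemma, a special case of a standard fact about convex functions \cite[Theorem 10.8]{rockafellar}.

\begin{lemma}
\label{lemma1}
If seminorms $r^N$ on $W$ converge pointwise to a seminorm $r$, then they converge uniformly on $S$.
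\end{lemma}

{\it Proof}. Write $|\sum a_ie_i|_1=\sum|a_i|$. The $s$ sequences $r^N(e_i)$ converge, so they have a common bound $M$. By the triangle inequality,
$$|r^N(v)-r^N(w)|\leq r^N(v-w)\leq M|v-w|_1,$$
and the same holds for $r$. Given $\delta>0$, choose a finite set $E\subseteq S$ such that each point of $S$ is within $|\cdot|_1$-distance $\delta$ of $E$. Then
$$\sup_S|r^N-r|\leq\max_E|r^N-r|+2M\delta.$$
The maximum over $E$ tends to zero, and $\delta$ is arbitrary. $\square$

\medskip
{\it Proof of Theorem \ref{theorem1}}. By superposition, $y[w]$ and $y^N[w]$ are affine in $w$. Hence
$$q(v)=\|y[u_0+v]-y[u_0]\|_Y,\qquad q^N(v)=\|y^N[u_0+v]-y^N[u_0]\|_Y$$
are seminorms on $W$. By (\ref{states}) and output continuity, $q^N\to q$ pointwise. By (\ref{norms}), $p^N\to\|\cdot\|_X$ pointwise. Lemma \ref{lemma1} gives
$$q^N\to q\quad\mbox{and}\quad p^N\to1\qquad\mbox{uniformly on } S.$$
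In particular $p^N$ is a norm for large $N$. Since $q$ is bounded on $S$, we also have $q^N/p^N\to q$ uniformly on $S$. The elements of $W^N$ are the vectors $P^N(u_0+v)$ with $v\in W$, so Definition \ref{def1}, homogeneity and (\ref{inf}) yield
\begin{equation}
\label{quotient}
\epsilon^N=\inf_{p^N(v)=\rho}q^N(v)=\rho\,\inf_S\frac{q^N}{p^N}\ \longrightarrow\ \rho\,\inf_S q=\epsilon.\qquad\square
\end{equation}

\medskip
\noindent{\bf Remark}. The proof also bounds the error. Let $\delta_N=\sup_S|p^N-1|$ and $\eta_N=\sup_S|q^N-q|$. If $\delta_N<1$, then on $S$ the quotient $q^N/p^N$ lies between $(q-\eta_N)/(1+\delta_N)$ and $(q+\eta_N)/(1-\delta_N)$. Taking infima gives
\begin{equation}
\label{error}
|\epsilon^N-\epsilon|\leq\frac{\rho\,\eta_N+\epsilon\,\delta_N}{1-\delta_N}.
\end{equation}

\noindent{\bf Remark}. When the norms come from inner products, $(q^N/p^N)^2$ is the Rayleigh quotient of the gramian in \cite[Section 5]{kang}. There the gramian serves to compute the index and plays no part in the proof of consistency.

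\section{Nonlinear systems}
\label{sec5}

For nonlinear $F$, $F^N$ and $\calH$, one more hypothesis is made in \cite{kang}. It is stated there for $v(0)\in W_E$, and we need it only for $v(0)\in W$.

\medskip
\noindent{\bf Convergence Assumption}: Let $v$ and $v^N$ solve (\ref{pde}) and (\ref{ode}), with $v(0)\in W$ and $v^N(0)\in W^N$. If $\Phi^Nv^N(0)\to v(0)$, then $\Phi^Nv^N\to v$ uniformly on $[0,T]$.

\medskip
The costs are no longer seminorms. Their uniform convergence comes instead from a classical property of continuous convergence (see, for example, \cite{caratheodory}).

\begin{lemma}
\label{lemma2}
Let $f^N,f:S\to\Real$ satisfy $f^N(v_N)\to f(v)$ whenever $v_N\to v$ in $S$. Then $f^N\to f$ uniformly on $S$.
\end{lemma}

{\it Proof}. The hypothesis also holds along any subsequence of indices, because the missing terms $v_N$ can be set equal to $v$. Suppose that $\{f^N\}$ is not uniformly Cauchy. Then there are $\delta>0$, strictly increasing sequences $N_k$ and $M_k$, and points $v_k\in S$ with
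$$|f^{N_k}(v_k)-f^{M_k}(v_k)|\geq\delta.$$
By compactness we may assume $v_k\to v\in S$. Both terms then tend to $f(v)$, a contradiction. So $f^N$ converges uniformly, and constant sequences $v_N=v$ show that the limit is $f$. $\square$

\begin{theorem}[Kang]
\label{theorem2}
Let the problem (\ref{pde}) and the scheme (\ref{ode}) be well posed. Let the Convergence Assumption and the Output Continuity Assumption of Section \ref{sec4} hold. Then $\epsilon^N\to\epsilon$.
\end{theorem}

{\it Proof}. At $t=0$, (\ref{states}) gives $\Phi^NP^Ne_i\to e_i$. Expanding in the basis, we see that $w_N\to w$ in $W$ implies $\Phi^NP^Nw_N\to w$. The two assumptions therefore give
\begin{equation}
\label{cc}
\|y^N[w_N]-y[w]\|_Y\to0\qquad\mbox{whenever } w_N\to w\mbox{ in } W.
\end{equation}
By (\ref{norms}) and Lemma \ref{lemma1}, $p^N\to1$ uniformly on $S$. For large $N$, the map $v\mapsto\rho v/p^N(v)$ thus takes $S$ onto $\{w\in W:\ p^N(w)=\rho\}$. Consequently $\epsilon^N=\inf_Sf^N$ and $\epsilon=\inf_Sf$, where
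\begin{align*}
f^N(v)&=\big\|y^N[u_0+\rho v/p^N(v)]-y^N[u_0]\big\|_Y,\\
f(v)&=\big\|y[u_0+\rho v]-y[u_0]\big\|_Y.
\end{align*}
If $v_N\to v$ in $S$, then $v_N/p^N(v_N)\to v$, and so $f^N(v_N)\to f(v)$ by (\ref{cc}). Lemma \ref{lemma2} and (\ref{inf}) finish the proof. $\square$

\medskip
\noindent{\bf Remark}. The radial scaling is the one that \cite{kang} applies to a single trajectory to obtain the upper limit. Applied to the whole sphere, it gives both limits at once.

\medskip
\noindent{\bf Remark}. The notation $y^N[w]$ presumes that solutions of (\ref{ode}) are unique, but the theorem does not. Without uniqueness, select one solution for each initial value, including $u^N$ and an admissible $\hat u^N$ whose cost is within $1/N$ of $\epsilon^N$. Then (\ref{cc}) still holds and $0\leq\inf_Sf^N-\epsilon^N\leq1/N$.

\section{Example}
\label{sec6}

We show that continuity of $\calH$ on the space $W_E$ in (\ref{WE}) does not by itself give consistency. Consider the heat equation with a flux sensor,
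$$u_t=u_{xx},\qquad u(0,t)=u(\pi,t)=0,\qquad y(t)=u_x(0,t).$$
Take $X=L^2(0,\pi)$, normalized so that the functions $\sin kx$ are orthonormal, and $D=H^2(0,\pi)$. Put $\calH v=v'(0)$ on $D$, and extend $\calH$ linearly to $X$ in any way. Solutions with initial values in $D_B=H^2\cap H^1_0$ are continuous in $H^2$, so their outputs are continuous. We measure outputs in $L^2(0,T)$.

For $N\geq2$, let $P^Nv$ consist of the first $N$ sine coefficients of $v$, let $\Phi^N$ form the corresponding sine sum, and let $\|\cdot\|_N$ be the Euclidean norm. Define the scheme by
$$\dot u^N_k=-k^2u^N_k\quad(k<N),\qquad \dot u^N_N=-N^2u^N_N+\Big(N-\frac1N\Big)u^N_1.$$
If $u(0)=\sum a_k\sin kx$ and $u^N(0)=P^Nu(0)$, then
$$\Phi^Nu^N(t)=\sum_{k=1}^Na_ke^{-k^2t}\sin kx+\frac{a_1}{N}\big(e^{-t}-e^{-N^2t}\big)\sin Nx.$$
The sum is the truncated exact solution, and the last term has norm at most $|a_1|/N$. So (\ref{states}) holds. Parseval's identity gives (\ref{norms}), and the scheme is well posed.

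Let $W=\mbox{span}\{\sin x\}$. The same formula verifies the Convergence Assumption. Moreover $W_E=W$ is one dimensional, so $\calH$ is continuous along all uniformly convergent paths in $W_E$. However,
$$y[\sin x]=e^{-t},\qquad y^N[\sin x]=2e^{-t}-e^{-N^2t}.$$
Therefore $\epsilon=\rho\|e^{-t}\|_Y>0$, whereas
$$\epsilon^N=\rho\,\|2e^{-t}-e^{-N^2t}\|_Y\to2\epsilon.$$
The approximate trajectories leave $W_E$ at once, and an assumption confined to $W_E$ gives no control of their outputs.

\section{Conclusions}

For a well posed problem and scheme, with an output that is continuous along the approximate trajectories, the consistency of partial observability reduces to uniform convergence on the unit sphere of the finite dimensional space for estimation. For linear systems this uniformity is a property of seminorms, and it comes with the error bound (\ref{error}). For nonlinear systems it follows from the Convergence Assumption. In both cases one inequality between infima replaces the compactness lemma for trajectories and the separate proofs of the upper and lower limits.

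\end{document}
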